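# Critical and Optimal Consensus Distance for Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized training the workers hold different models. Kong et al. (2021) showed that decentralized SGD matches centralized SGD while this disagreement stays below a critical consensus distance. They also observed that some disagreement can improve on centralized training, and left open how to quantify the best amount.

We address both phenomena for all randomized first-order algorithms, with unlimited communication. For smooth non-convex losses, we prove that the critical consensus distance is necessary: the worst-case speedup is at most a constant times the average number of workers that agree to within it. For convex losses in high dimension, we determine the minimax population loss as a function of the consensus distance, up to constants outside a logarithmic transition window. For sharp losses this function is U-shaped. Exact consensus gives no speedup over one worker, large disagreement gives none either, and an explicit intermediate range gives linear speedup.

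## 1 Introduction

Data-parallel training keeps a copy of the model on each of $n$ workers. All-Reduce keeps these copies identical, while gossip averaging and local steps let them drift apart. Kong et al. (2021) proposed to describe this drift by one number, the *consensus distance*. They proved that decentralized SGD (D-SGD) attains the rate of centralized SGD (C-SGD) below a *critical consensus distance* (CCD). In their experiments, a moderate consensus distance in the middle of training even improved on All-Reduce.

Two questions remain. First, the CCD is a sufficient condition for one algorithm. A method that knows where each gradient was evaluated might correct for the disagreement and tolerate much more of it. Second, the observed benefit might only reflect a weak baseline. Can disagreement achieve something that *no* centralized algorithm can?

**Table 1: The best achievable loss is U-shaped in the consensus distance** (Theorem 3.3). Losses are convex and Lipschitz on $\mathbb R^d$, at unit scale. There are $T$ rounds, $\Lambda=\ln(nT)$, and $T\Lambda\lesssim d\lesssim T^2/(n\Lambda^2)$. Each entry is tight up to constants.

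| Consensus distance $\Xi$ | Minimax excess loss | Speedup |
|---|---|---|
| $0\le\Xi\lesssim\sqrt{d/\Lambda}\,/\,T^{3/2}$ | $1/\sqrt T$ | none |
| $\Lambda\sqrt d/T^{3/2}\lesssim\Xi\le1/\sqrt{nT}$ | $1/\sqrt{nT}$ | linear |
| $1/\sqrt{nT}\le\Xi\le1/\sqrt T$ | $\Xi$ | partial |
| $1/\sqrt T\le\Xi\le1$ | $1/\sqrt T$ | none |

We answer both questions in the minimax sense, for i.i.d. data. (i) For smooth non-convex losses, the CCD is *necessary for every algorithm*. (ii) The same holds for convex losses. (iii) Convex losses have a *second threshold*, below which no algorithm improves on exact consensus by more than a constant factor. (iv) Matching upper bounds then identify the *optimal consensus distance*. At that distance, the population loss can be smaller by a factor of order $\sqrt n$ than any centralized algorithm can guarantee.

## 2 Related Work

### 2.1 Consensus in Decentralized Learning

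Analyses of D-SGD treat disagreement as an error term (Lian et al., 2017; Koloskova et al., 2020). This error is known to be harmful for particular SGD-type updates (Nadiradze et al., 2021; Glasgow et al., 2022). Lower bounds for broad classes of algorithms restrict communication instead (Lu and De Sa, 2021; Woodworth et al., 2021; Kluger et al., 2026; Tyurin, 2026). Our lower bounds leave communication free and depend only on where the workers' models are.

Zhu et al. (2023) and Wang and Johansson (2026) relate disagreement to flat minima. They study the implicit bias of specific methods. The benefit established here holds against every centralized first-order method.

### 2.2 Parallel Oracle Complexity

Spreading out the queries is known to speed up non-smooth convex optimization (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2023; Jambulapati et al., 2024; Nie et al., 2026). Our upper bound belongs to this line. It uses the reweighted estimator of Carmon et al. (2023) and the momentum damping of Carmon et al. (2022). The resulting round complexity is known up to logarithms. We give a short variant that works at a prescribed distance and loses no logarithm in the error.

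The main contribution is the converse. Existing parallel lower bounds (Nemirovski, 1994; Diakonikolas and Guzmán, 2019; Bubeck et al., 2019) exclude a speedup when $d\gtrsim T^2$, up to logarithms. They do not say how the queries must be placed when a speedup is possible. The closest result is the bound of Carmon et al. (2020b) for an oracle that reveals an entire ball. It covers radii up to about $T^{-3/2}$, whereas the threshold we find is larger by a factor of about $\sqrt d$.

Our constructions borrow several tools: randomly rotated chains (Carmon et al., 2020a), rarely informative gradients (Arjevani et al., 2023), walls (Bubeck et al., 2019), random offsets (Braun et al., 2017), and local smoothing (Guzmán and Nemirovski, 2015).

## 3 Theoretical Understanding

This section states the results. The proofs are in Appendix A.

### 3.1 Notation and Setting

We minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$, with $n\ge2$ workers and $T\ge2$ rounds. Write $f^\star=\inf f$ and $\Lambda=\ln(nT)$. The letters $c$ and $C$ denote suitably small and large absolute constants, which may differ between occurrences.

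In round $t$, an *algorithm* chooses models $x_1^{(t)},\dots,x_n^{(t)}$ as any measurable function of a random seed and all earlier observations of all workers. Worker $i$ observes the value and gradient of $F(\cdot,\xi_i^{(t)})$ at $x_i^{(t)}$, for a fresh sample $\xi_i^{(t)}$. At the end, the algorithm outputs a point $\hat x$. This covers gossip on any graph, local steps, momentum, gradient tracking and adaptive stepsizes. The error $f(\hat x)-f^\star$ is the excess population loss.

**Assumption 1 (Bounded noise).** Each $F(\cdot,\xi)$ is differentiable, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$, and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Non-convex class).** $f$ is $L$-smooth and $f(0)-f^\star\le\Delta$.

**Assumption 3 (Convex class).** $f$ is convex, $\sigma$-Lipschitz and $L$-smooth, and has a minimizer of norm at most $D$. Here $\sigma/D\le L\le\infty$, and $L=\infty$ means that no smoothness bound is imposed.

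Let $\bar x^{(t)}$ be the mean model. Kong et al. define the consensus distance by $\Xi_t^2=\frac1n\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2$. One stray worker can make $\Xi_t$ arbitrarily large at almost no cost, so a converse needs finer quantities. We use two:

- the *radius* $\widehat\Xi_t=\max_i\|x_i^{(t)}-\bar x^{(t)}\|$;
- the *agreement number* $m_t(r)$, the size of the largest group of workers whose models are at pairwise distances less than $r$.

An algorithm *operates at consensus distance $\Xi$* if
$$\Xi\le\|x_i^{(t)}-x_j^{(t)}\|\le2\Xi\qquad\text{for all }t\text{ and }i\ne j.$$
Independent isotropic perturbations produce such configurations in high dimension. For these algorithms, $\Xi/2\le\Xi_t\le\widehat\Xi_t\le2\Xi$ and $m_t(\Xi)=1$. Centralized algorithms are the case $\Xi=0$.

### 3.2 Necessity of the Critical Consensus Distance

For stepsize $\gamma$, the squared CCD of Kong et al. is
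$$\frac{\gamma\sigma^2}{Ln}+\frac{\|\nabla f(\bar x^{(t)})\|^2}{8L^2}.\tag{1}$$
Consider the target $\|\nabla f\|^2\le\varepsilon$, with $n\le\sigma^2/\varepsilon$. The tuned stepsize is $\gamma\asymp n\varepsilon/(L\sigma^2)$, so at this accuracy both terms in (1) are of order $\varepsilon/L^2$. No algorithm can avoid this scale.

**Theorem 3.1 (No speedup without consensus).** *Let $0<\varepsilon\le cL\Delta$, $N=L\Delta/\varepsilon$ and $d\ge CN\ln(nTN)$. For every algorithm there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, either*
$$\sum_{t=1}^T\min\Big\{1,\ \frac{\varepsilon}{\sigma^2}\,m_t\Big(\frac{C\sqrt\varepsilon}{L}\Big)\Big\}\ \ge\ cN,\tag{2}$$
*or both $\|\nabla f(\hat x)\|^2>\varepsilon$ and $f(\hat x)-f^\star\ge c\Delta$. The only stationary point of $f$ is its global minimizer.*

Condition (2) is tight for every profile of agreement over time. This follows by applying the descent argument of Kong et al. to a subgroup of workers.

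**Proposition 3.2 (Sufficiency).** *Fix $m_1,\dots,m_T\in\{1,\dots,n\}$ with $\sum_t\min\{1,m_t\varepsilon/\sigma^2\}\ge16N$, and let $\gamma_t=\min\{1,m_t\varepsilon/\sigma^2\}/(4L)$. Let $y_1=0$ and $y_{t+1}=y_t-\gamma_tg_t$. Here $g_t$ averages the gradients of $m_t$ workers, selected before sampling, whose models lie within $\sqrt\varepsilon/(2L)$ of $y_t$. Under Assumptions 1 and 2,*
$$\sum_t\gamma_t\,\mathbb E\|\nabla f(y_t)\|^2\le\varepsilon\sum_t\gamma_t.$$

### 3.3 The Optimal Consensus Distance

Let $\mathcal E(\Xi)$ be the infimum of all $\varepsilon$ for which some algorithm operating at consensus distance $\Xi$ achieves $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1 and 3. Define
$$b(\Xi)=\min\{\sigma\Xi,\ L\Xi^2\},\qquad b(0)=0,\qquad\Xi_\star=\frac{D\sqrt d}{T^{3/2}}.$$

**Theorem 3.3 (Minimax loss at a given consensus distance).** *Let $d\ge CT\Lambda$ and $0\le\Xi\le D$. Up to absolute constants,*
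$$\mathcal E(\Xi)\asymp\frac{\sigma D}{\sqrt{nT}}+
\begin{cases}
\min\Big\{\dfrac{\sigma D}{\sqrt T},\ b(\Xi)+\dfrac{LD^2}{T^2}\Big\}&\text{if }\Xi\le c\,\Xi_\star/\sqrt\Lambda,\\[3mm]
\min\Big\{\dfrac{\sigma D}{\sqrt T},\ b(\Xi)\Big\}&\text{if }\Xi\ge C\Lambda\,\Xi_\star.
\end{cases}$$

Disagreement thus costs $b(\Xi)$, and beyond $\Xi_\star$ it removes the optimization term $LD^2/T^2$. The two lower bounds behind the theorem hold for arbitrary configurations of workers, which may change adaptively over time.

**Proposition 3.4 (Too much disagreement).** *Let $0<r\le D$, let $M\ge1$ be an integer, and let $d\ge CM\Lambda$. For every algorithm there is an instance satisfying Assumptions 1 and 3 on which, with probability at least $3/4$,*
$$\sum_{t=1}^Tm_t(r)>M\qquad\text{or}\qquad f(\hat x)-f^\star\ge c\min\Big\{b(r),\frac{\sigma D}{\sqrt M}\Big\}.$$

**Proposition 3.5 (Too little disagreement).** *Let $d\ge CT$. For every algorithm there is a noiseless instance satisfying Assumption 3 on which, with probability at least $3/4$,*
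$$\frac1T\sum_{t=1}^T\widehat\Xi_t>\frac{c\,\Xi_\star}{\sqrt\Lambda}\qquad\text{or}\qquad f(\hat x)-f^\star\ge c\min\Big\{\frac{\sigma D}{\sqrt T},\frac{LD^2}{T^2}\Big\}.$$

### 3.4 Training at a Prescribed Consensus Distance

Rescale so that $\sigma=D=1$, and set
$$m=\lfloor n/2\rfloor,\quad\rho=\frac\Xi{\sqrt d},\quad r=\frac{20}{\sqrt T},\quad\tau=\frac\rho r,\quad\bar a=\min\Big\{\frac{r\sqrt m}{400},\frac1{T\,b(\Xi)}\Big\}.$$

**Algorithm 1.** Start from $x=w=0$ and $A=1$. Repeat the following $T$ times and output $x$.

1. Set $a=\min\{\tau A,\bar a\}$, $\lambda=a/(A+a)$ and $y=(1-\lambda)x+\lambda w$.
2. Each worker $i$ draws $z_i\sim\mathcal N(0,I)$ and computes $g_i=\nabla F(y+\rho z_i,\xi_i)$. For $\|v\|\le r$ and $h=\lambda v/\rho$, define $\hat g_i(v)=e^{\langle z_i,h\rangle-\|h\|^2/2}g_i$.
3. Set $v_1=0$. For $i<m$, let $v_{i+1}$ be the projection of $v_i-\frac r{\sqrt m}\hat g_i(v_i)$ onto $\{\|v\|\le r\}$.
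4. Let $\bar v$, $\bar g$ and $\tilde g$ be the averages over $i\le m$ of $v_i$, $\hat g_i(v_i)$ and $\hat g_{m+i}(v_i)$, respectively.
5. With $a'=\min\{a,r/\|\bar g\|\}$, update
$$(x,w,A)\leftarrow\Big(\frac{Ax+a'(w+\bar v)}{A+a'},\ w-a'\tilde g,\ A+a'\Big).$$

Only step 2 evaluates gradients. Half of the workers choose the step length, and the other half supply an unbiased direction.

**Proposition 3.6 (Using disagreement).** *Suppose that Assumptions 1 and 3 hold, $d\ge T$, and $160\Lambda\Xi_\star\le\Xi\le D$. With probability at least $0.86$, Algorithm 1 achieves*
$$f(\hat x)-f^\star\le C\Big(\frac{\sigma D}{\sqrt{nT}}+b(\Xi)\Big).$$

## 4 Inspecting Consensus Distance across Regimes

**For smooth non-convex losses, the speedup is the number of agreeing workers.** Let $n\le\sigma^2/\varepsilon$, so that C-SGD needs $T_0\asymp N\sigma^2/(n\varepsilon)$ rounds. Suppose an algorithm succeeds with probability $2/3$ within $O(T_0)$ rounds. By (2), with constant probability on the hard instance, it keeps on average $\Omega(n)$ workers within $O(\sqrt\varepsilon/L)$ of each other. If all pairwise distances exceed $C\sqrt\varepsilon/L$, it is as slow as one worker. The entire speedup is lost when the distance grows by a constant factor.

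**The same formula gives the convex threshold.** The cost $b(\Xi)$ reaches the statistical error $\sigma D/\sqrt{nT}$ at $\Xi=\Gamma$, where
$$\Gamma^2=\max\Big\{\frac{\gamma\sigma^2}{Ln},\ \frac{\gamma^2\sigma^2}{n^2}\Big\},\qquad\gamma=\frac D\sigma\sqrt{\frac nT}.$$
This $\gamma$ is the C-SGD stepsize tuned to the noise. The first entry is the noise term of (1). The second extends the CCD to non-smooth losses, for which (1) vanishes.

**Moderate disagreement can beat every centralized algorithm.** If $C\Lambda\Xi_\star\le\Gamma$, every $\Xi\in[C\Lambda\Xi_\star,\Gamma]$ attains the statistical limit. For $L=\infty$, however, $\mathcal E(0)\asymp\sigma D/\sqrt T$ for every $n$. In that case the window stays open up to $n\approx T^2/d$ workers. At this size, the optimal consensus distance is $D\sqrt d/T^{3/2}$ and is unique up to logarithmic factors.

**The benefit requires a sharp loss.** Since $d\ge T$, we have $L\Xi_\star^2\ge LD^2/T^2$. Disagreement therefore gains more than logarithmic factors only if $L>\sigma\sqrt{dT}/D$ and $d<T^2$. Otherwise exact consensus is optimal up to such factors.

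## 5 Impact on Practice

**A target range for consensus control.** The bounds suggest controlling the consensus distance from both sides on sharp losses. They also suggest monitoring the agreement number, which is insensitive to a few stray workers.

**Scope.** The results are worst-case statements about training with fresh samples. The noise in the hard instances has bounded variance but can be rare and large, and convexity is required only of the population loss. Algorithm 1 creates isotropic disagreement deliberately and does not save communication. We do not show that the disagreement left by gossip gives the same benefit, and we do not explain the order of the training phases observed by Kong et al.

## 6 Conclusion

The critical consensus distance limits every first-order algorithm, even with free communication. For sharp convex losses there is also a minimum useful disagreement, and the two thresholds determine the optimal consensus distance. The rate inside the logarithmic window around $\Xi_\star$ remains open, as does the corresponding curve for non-smooth non-convex losses.

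## A Theory

Each lower bound uses a random instance, and averaging then gives a fixed one. In A.3–A.6 we rescale so that $\sigma=D=1$ and $L\ge1$.

### Used Inequalities

**(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $x\ne0$, then $\Pr(\langle u,x\rangle\ge\beta\|x\|)\le e^{-k\beta^2/2}$ for $\beta\ge0$ (Ball, 1997).

**(F2)** The singular values of a $d\times k$ standard Gaussian matrix, $k\le d$, lie within $\sqrt k+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $h$ be convex and 1-Lipschitz. Its Moreau envelope $h^\mu(x)=\min_y\{h(y)+\|x-y\|^2/(2\mu)\}$ is convex, 1-Lipschitz and $1/\mu$-smooth. It has the same minimum and minimizers as $h$, and $h^\mu\ge h-\mu/2$. Its value and gradient at $x$ are determined by $h$ on the closed ball of radius $\mu$ around $x$.

**(F4)** Projected gradient steps of size $\eta$ on $\{\|v\|\le r\}$, started at $0$ and driven by any vectors $g_i$, satisfy $\sum_i\langle g_i,v_i-v\rangle\le r^2/(2\eta)+\frac\eta2\sum_i\|g_i\|^2$ for all $\|v\|\le r$ (Zinkevich, 2003).

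**(F5)** For a convex $L$-smooth function on the unit ball, $T$ steps of accelerated SGD with unbiased gradients of variance $s^2$ give expected error $O(L/T^2+s/\sqrt T)$ (Lan, 2012).

We write $\operatorname{Hub}(x)=\|x\|^2/2$ for $\|x\|\le1$ and $\operatorname{Hub}(x)=\|x\|-1/2$ otherwise.

### A.1 Proof of Theorem 3.1, no speedup without consensus

We build a chain of shallow traps. A small tilt removes each trap, but the direction of the tilt is visible only in a small ball.

**Construction.** Let $\eta=1/256$ and $\delta=\eta/6$. Let $\phi$ be the convolution of $s\mapsto\min\{1,\max\{0,3(s-2\delta)\}\}$ with a smooth probability density supported in $[-\delta,\delta]$. Then
$$0\le\phi\le1,\qquad0\le\phi'\le3,\qquad\phi=0\text{ on }(-\infty,\delta],\qquad\phi(s)\ge\min\{1,3s-9\delta\}.$$
Put $e(s)=s-\phi(s)$. We have $e(s)\le s$ and $e(s)\le\max\{s-1,9\delta-2s\}$. Also $e(s)=s$ for $s\le0$ and $e(s)=s-1$ for $s\ge1/2$. Consequently,
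$$e(s)\le3\delta\ \text{ for }s\le1,\qquad\quad|e(s)|<\tfrac14\ \Rightarrow\ |s|<\tfrac14\text{ or }|s-1|<\tfrac14.\tag{3}$$

Let $\Phi(s)=\int_0^s\phi$ and $v=\max_s(\Phi(s)-s^2/2)$. The maximum is attained at some $s^*\in[0,1]$. Since $0\le\Phi(s)\le|s|$ and $\Phi(1)\ge2/3-3\delta$, we have $1/12\le v\le1/2$.

Fix two smooth cutoffs with values in $[0,1]$:

- $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[2,\infty)$, with $|\omega'|\le2$;
- $\chi=1$ on $(-\infty,1/64]$ and $\chi=0$ on $[1/25,\infty)$, with $|\chi'|\le60$.

Let $u_1,\dots,u_K$ be orthonormal and set $u_{K+1}=0$. Write $s_j=\langle u_j,x\rangle$, $z_k=u_1+\dots+u_k$ and $R=6\sqrt K$. For $0\le k\le K$ define
$$P_k(x)=\tfrac12\|x\|^2-\omega(\|x\|/R)\sum_{j\le k}\Phi(s_j).$$
The sum is at most $\sqrt K\|x\|$. Its gradient has norm at most $\sqrt K$ and its Hessian has norm at most 3. Hence $P_k$ is $C$-smooth, and $\|\nabla P_k(x)\|\ge\|x\|-5\sqrt K\ge1$ for $\|x\|\ge R$. For $\|x\|<R$,
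$$\nabla P_k(x)=x-\sum_{j\le k}\phi(s_j)u_j,$$
whose component along $u_j$ is $e(s_j)$ for $j\le k$.

On the open set $O_k=\{\|\nabla P_k\|<1/4\}$, let $j(x)$ be the least $j\le k$ with $s_j<1/4$, or $k+1$ if there is none. By (3), this index is locally constant, and
$$j(x)=k+1\ \Rightarrow\ \nabla P_k(x)=x-z_k.\tag{4}$$
Define $Q_k(x)=\chi(\|\nabla P_k(x)\|^2)\,s_{j(x)}$ on $O_k$, and $Q_k=0$ elsewhere. This function is smooth, because it vanishes wherever $\|\nabla P_k\|>1/5$. The hard function is
$$H=P_K-\eta Q_K.$$
Call $x$ *$k$-blind* if $\|x\|>2R$, or if $s_j<\delta$ for all $j>k$.

**Lemma A.1.**

(a) *$H$ is $C_0$-smooth for an absolute constant $C_0$. Also $\|\eta\nabla Q_K\|\le1/16$ and $H(0)-\min H\le K$.*

(b) *If $\|x-z_K\|<1/8$, then $\nabla H(x)=x-z_K$. Everywhere else, $\|\nabla H(x)\|\ge\eta/2$.*

(c) *Near a $k$-blind point, $P_K=P_k$ and $Q_K=Q_k$. If $\|x-z_k\|\ge1/4$, the value and gradient of $Q_k$ at $x$ do not involve $u_{k+1}$.*

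(d) *If $x$ is $k$-blind and $k\le K/2$, then $\|\nabla H(x)\|\ge\eta/2$ and $H(x)-\min H\ge K/48$.*

*Proof.* (a) On $O_K$ we have $|s_{j(x)}|<1/4$ and $\|\nabla^2P_K\|\le2$. Thus $|Q_K|\le1/4$ and
$$\|\nabla Q_K\|\le1+60\cdot(2\cdot2\cdot\tfrac14)\cdot\tfrac14=16.$$
On the same set, $\|\nabla P_K\|^2=\|x_\perp\|^2+\sum_{j\le K}e(s_j)^2$, where $x_\perp$ is the component orthogonal to all $u_j$. The Hessian of this expression is diagonal in a basis extending the $u_j$, with entries bounded by an absolute constant. The product rule then bounds $\nabla^2Q_K$. Finally, $H(0)=0$ and $H\ge-Kv-\eta/4\ge-K$.

(b) In the stated ball, $\phi(s_j)=1$ for all $j\le K$ and $Q_K=0$. Now let $x$ be outside it. If $\|\nabla P_K(x)\|\ge1/8$, then $\|\nabla H(x)\|\ge1/16$ by (a). Otherwise $\chi=1$ near $x$, and $j=j(x)\le K$ by (4). Then (3) gives
$$\langle\nabla H(x),u_j\rangle=e(s_j)-\eta\le-\eta/2.$$

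(c) The $k$-blind points form an open set on which $P_K=P_k$. For $k<K$, a $k$-blind point of $O_K$ has $s_{k+1}<\delta$, so the two definitions of $j(x)$ agree. This gives $Q_K=Q_k$. The second statement follows from (4).

(d) The gradient bound follows from (b), since $x$ is outside that ball. By (c), $H(x)\ge-kv-\eta/4$. On the other hand, $H(s^*z_K)\le-Kv+\eta/4$. The difference is at least $K/24-\eta/2\ge K/48$. ∎

Since $H$ is coercive, (b) shows that $z_K$ is its global minimizer and its only stationary point.

**Progress of an algorithm.** Draw the frame $(u_j)$ uniformly, and use the sample loss $P_K-(\xi/p)\eta Q_K$ with $\xi\sim\mathrm{Bernoulli}(p)$.

Consider a simulated run with a *level* $k$, initially 0. In a round at level $k$, all queries are answered using $P_k-(\xi/p)\eta Q_k$. The level increases by one if $k<K$ and some query with $\xi=1$ lies at distance less than $1/4$ from $z_k$.

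By Lemma A.1(c), the transcript depends on the frame only through the vectors up to the current level. Conditionally on these vectors, the seed and the past samples, the remaining frame is therefore uniform in their orthogonal complement. By (F1), all queries and the output are blind at the current level, except with probability
$$(nT+1)K\exp\big(-(d-K)\delta^2/(8R^2)\big).$$
This is at most $0.01$ when $d\ge CK\ln(nTK)$. Outside this event, the simulated and true runs coincide by Lemma A.1(c).

Given the past, the level increases in round $t$ with probability at most $q_t=\min\{1,p\,m_t(1/2)\}$. The number $q_t$ is determined before that round's samples are drawn. So the expected number of increases in rounds with $q_1+\dots+q_t\le K/20$ is at most $K/20$. By Markov's inequality, with probability at least $0.89$ either $\sum_tq_t>K/20$, or the output is $k$-blind for some $k\le K/2$.

**Scaling.** Set
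$$g=2^{10}\sqrt\varepsilon,\qquad\kappa=C_0g/L,\qquad K=\lfloor\Delta/(g\kappa)\rfloor\asymp N,\qquad p=\min\{1,g^2/\sigma^2\}.$$
Take $f(x)=g\kappa H(x/\kappa)$ and scale the sample loss in the same way. Assumption 2 holds by Lemma A.1(a). The variance is at most $(g/16)^2(1-p)/p\le\sigma^2$.

The first alternative above gives (2), because $\kappa/2=C\sqrt\varepsilon/L$ and $p\le2^{20}\varepsilon/\sigma^2$. In the second, Lemma A.1(d) gives $\|\nabla f(\hat x)\|\ge2\sqrt\varepsilon$ and $f(\hat x)-f^\star\ge g\kappa K/48\ge c\Delta$. ∎

### A.2 Proof of Proposition 3.2, sufficiency

Conditionally on the past, $g_t$ estimates $\nabla f(y_t)$ with bias at most $\sqrt\varepsilon/2$ and variance at most $\sigma^2/m_t$. Smoothness and $\gamma_t\le1/L$ give
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac{\gamma_t}2\mathbb E\|\nabla f(y_t)\|^2+\frac{\gamma_t\varepsilon}8+\frac{L\gamma_t^2\sigma^2}{2m_t}.$$
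The last term is at most $\gamma_t\varepsilon/8$. Summing over $t$ and using $\sum_t\gamma_t\ge4\Delta/\varepsilon$ proves the claim. ∎

### A.3 Proof of Proposition 3.4, too much disagreement

We hide a long, narrow valley inside a radial convex function. For typical queries, its direction is visible only near the origin.

**Construction.** Fix $0<\alpha\le1/10$ and a unit vector $u$. Define
$$\mathcal G=\{g:\|g\|\le1,\ \langle g,u\rangle\le\alpha\},\qquad W(x)=\max_{g\in\mathcal G}\big(\langle g,x\rangle-\tfrac12\|g\|^2\big).$$
The gradient of $W$ is the projection onto $\mathcal G$, so $W$ is convex, 1-Lipschitz and 1-smooth. Since $\mathcal G$ contains the ball of radius $\alpha$, we have $W(x)\ge\alpha\|x\|-\alpha^2/2$.

On the cone $\mathcal C=\{x:|\langle u,x\rangle|\le\alpha\|x\|\}$, the projection of $x$ onto the unit ball belongs to $\mathcal G$. So $W$ and $\operatorname{Hub}$ have the same values and gradients on $\mathcal C$.

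Let $\psi(s)$ equal $0$ for $s\le1$, $(s-1)^2/2$ for $1\le s\le2$, and $s-3/2$ for $s\ge2$. With $s=\alpha\langle u,x\rangle$, define
$$H(x)=\psi(W(x)+s)-s.$$
This function is convex, because $\psi$ is convex and non-decreasing. Its gradient is
$$\nabla H=\psi'(W+s)\,\nabla W-\big(1-\psi'(W+s)\big)\alpha u.\tag{5}$$
Hence $H$ is 1-Lipschitz, and it is smooth with constant $(1+\alpha)^2+1\le3$.

We have $H\ge\max\{W-3/2,-s\}$. At $x=u/(2\alpha)$, we have $s=1/2$ and $W\le1/2$, so $H=-1/2$. Thus $H$ has a minimizer. Every minimizer has $W\le1$ and therefore norm at most $2/\alpha$. On $\mathcal C$, we have $H\ge0$ if $\|x\|\ge2$, and $H\ge-2\alpha^2$ otherwise. Consequently,
$$H(x)-\min H\ge1/4\qquad\text{for }x\in\mathcal C.\tag{6}$$

**Sample loss.** Let $\theta(s)=\operatorname{sign}(s)\,\alpha\,\psi(|s|/\alpha)$. This $C^1$ function vanishes on $[-\alpha,\alpha]$. It satisfies $0\le\theta'\le1$, $|\theta(s)|\le|s|$ and $|\theta(s)-s|\le2\alpha$. Put
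$$H_0(x)=\psi\big(W(x)+\theta(s)\big)-\theta(s).$$
Compare its gradient with (5). The coefficients of $\nabla W$ differ by at most $2\alpha$, and those of $\alpha u$ by at most 1. So $\|\nabla H-\nabla H_0\|\le3\alpha$ everywhere.

For $\xi\sim\mathrm{Bernoulli}(p)$, the sample loss $H_0+(\xi/p)(H-H_0)$ has mean $H$ and gradient variance at most $9\alpha^2/p$. At a point $x\in\mathcal C$, it agrees in value and gradient with $\psi(\operatorname{Hub}(x))$ in each of two cases:

- If $\|x\|\ge3$, because then $W-|s|\ge(1-\alpha^2)\|x\|-1/2>2$, so $H=H_0=W-3/2$ near $x$.
- If $\|x\|<3$ and $\xi=0$, because then $|s|<\alpha$, so $\theta$ vanishes near $s$.

**Indistinguishability.** Let $p=1/(10M)$ and draw $u$ uniformly. Run the algorithm against $\psi\circ\operatorname{Hub}$. This reference run is independent of $u$ and of the samples. Call a query *central* if its norm is less than 3.

Suppose $\alpha\ge1/(10\sqrt M)$. By (F1), all queries and the output of the reference run lie in $\mathcal C$, except with probability $2(nT+1)e^{-d/(200M)}\le0.01$. With probability at least $0.9$, its first $M$ central queries, or all of them if there are fewer, have $\xi=0$.

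On these events, the true run makes the same queries as the reference run, up to and including any round that contains an $(M+1)$-th central query. So either the true run makes more than $M$ central queries, or it has the same output and (6) applies.

**Scaling.** Set
$$E=\frac{\min\{b(r),M^{-1/2}\}}{1200},\qquad\kappa=\frac r{20},\qquad\alpha=\max\Big\{2\kappa,\frac1{10\sqrt M}\Big\}\le\frac1{10}.$$
Take $f(x)=E\,H(x/\kappa)$ and scale the sample loss in the same way. The Lipschitz constant is at most $E/\kappa\le1$, and the smoothness constant is at most $3E/\kappa^2\le L$. The minimizers have norm at most $2\kappa/\alpha\le1$. The variance is at most
$$90M\alpha^2E^2/\kappa^2=\max\{360ME^2,\ 0.9E^2/\kappa^2\}\le1.$$
Central queries are at pairwise distances less than $6\kappa<r$, so round $t$ contains at most $m_t(r)$ of them. The error in (6) becomes $E/4$. ∎

### A.4 Proof of Proposition 3.5, too little disagreement

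The instance is a maximum of random affine functions. We show that workers with a small radius uncover only a few of them per round, wherever their mean is.

**Construction.** Set
$$K=400T,\qquad B=\frac1{6\sqrt K},\qquad\mu=\frac BK,\qquad\beta=\sqrt{\frac{2\ln(200nTK)}d}.$$
Identify a pair $(u,a)$ with the affine *piece* $\ell(x)=\langle u,x\rangle+a$. Let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}\times[0,B]$, and let $\Pi$ be a Poisson process of intensity $K\nu$. Define
$$h(x)=\max\Big\{-B,\ \max_{\ell\in\Pi}\ell(x)\Big\},\qquad f=\min\{1,L\mu\}\,h^\mu.$$
By (F3), $f$ is convex, 1-Lipschitz and $L$-smooth.

By Chebyshev's inequality, $|\Pi|\le2K$ except with probability $1/K$. Write the matrix $U$ of the pieces' directions as a Gaussian matrix $G$ with normalized columns. For $d\ge72K$, (F2) with $s=\sqrt d/6$ gives
$$\sigma_{\min}(U)\ge\sigma_{\min}(G)/\sigma_{\max}(G)\ge1/2,$$
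except with probability $2e^{-K}$. The system $U^\top x=-2B\mathbf 1$ then has a solution of norm at most $4B\sqrt{2K}<1$. At this solution $h=-B$, so Assumption 3 holds.

**Exploration.** We simulate the oracle while revealing $\Pi$ gradually. At each step we inspect a previously unexplored region of pieces, chosen from the history. A Poisson process is independent on disjoint regions. By induction, conditionally on the history, $\Pi$ remains Poisson with intensity $K\nu$ on the unexplored region.

The simulation halts before answering round $t$ if $\sum_{s\le t}\widehat\Xi_s>B/(200\beta)$. Otherwise, let $\bar x$ be the mean query and $\delta_t=2\beta\widehat\Xi_t+2\mu$, and proceed as follows.

1. Lower a threshold $\theta$ in steps, inspecting the unexplored part of $\{\ell:\ell(\bar x)\ge\theta\}$. Each step adds $\nu$-mass $1/K$, or all remaining mass if less is left. Stop when a step finds a piece or nothing remains.
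2. Inspect the unexplored part of $\{\ell:\theta-\delta_t\le\ell(\bar x)<\theta\}$.
3. Answer all queries as if $\Pi$ consisted of the pieces found so far.

Under $\nu$, the value $\ell(\bar x)$ has density at most $1/B$. So the steps in item 1 are well defined, and item 2 adds mass at most $\delta_t/B$. Each full step in item 1 finds a piece with probability $1-e^{-1}>1/2$. Item 1 therefore adds expected mass at most $2/K$. The expected total explored mass is at most
$$\frac{2T}K+\frac{2T\mu}B+\frac{2\beta}B\cdot\frac B{200\beta}=\frac1{50}.\tag{7}$$

**The simulated answers are correct.** Call round $t$ *bad* if some piece of $\Pi$ that is unexplored at its start has $|\langle u,x_i^{(t)}-\bar x\rangle|>\beta\widehat\Xi_t$ for some $i$. By (F1), a bad round occurs with probability at most $2nTKe^{-d\beta^2/2}=0.01$.

Consider a round that is not bad. If item 1 finds nothing, then all pieces are known. Otherwise it finds a piece $\ell^*$ with $\ell^*(\bar x)\ge\theta$. Let $\ell$ be a piece that is still hidden after item 2, and let $y$ be within $\mu$ of a query. Then
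$$\ell(y)<\theta-\delta_t+\beta\widehat\Xi_t+\mu=\theta-\beta\widehat\Xi_t-\mu\le\ell^*(y).$$
Hidden pieces thus do not affect $h$ within $\mu$ of any query. By (F3), the answers are correct.

**The output.** Suppose no round is bad. If the simulation halts, the true run has
$$\frac1T\sum_t\widehat\Xi_t>\frac B{200\beta T}\ge\frac{c\,\Xi_\star}{\sqrt\Lambda}.$$
Otherwise both runs output the same $\hat x$. By (7), the explored mass exceeds $1/4$ with probability at most $0.08$. The set $\{\ell:\ell(\hat x)\ge0\}$ has mass at least $1/2$. When the explored mass is at most $1/4$, this set contains a hidden piece except with conditional probability $e^{-K/4}$. In that case $h(\hat x)\ge0$, and (F3) gives
$$f(\hat x)-f^\star\ge\min\{1,L\mu\}\,\frac B2\ge c\min\{T^{-1/2},LT^{-2}\}.$$
The exceptional probabilities, including those for Assumption 3, sum to less than $0.1$. Hence some realization of $\Pi$ that satisfies Assumption 3 has the claimed property. ∎

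### A.5 Proof of Proposition 3.6, using disagreement

Write $b=b(\Xi)$, and let $x^\star$ be a minimizer of $f$ with $\|x^\star\|\le1$. The function $f_\rho(x)=\mathbb Ef(x+\rho z)$, $z\sim\mathcal N(0,I)$, is convex and 1-Lipschitz. It satisfies $f\le f_\rho\le f+b$. Put $\varphi=f_\rho-f_\rho(x^\star)$ and define the potential
$$V=A\,\varphi(x)+\tfrac12\|w-x^\star\|^2.$$
We first analyze one round, conditionally on the past. A superscript $+$ marks updated values.

**The estimator.** Since $\lambda\le\tau$, the vector $h$ in step 2 has norm at most 1. A Gaussian change of variables gives
$$\mathbb E\hat g_i(v)=\nabla f_\rho(y+\lambda v),\qquad\mathbb E\|\hat g_i(v)\|^2\le2e^{\|h\|^2}<6.$$
For $i\le m$, let $y_i=y+\lambda v_i$ and $G_i=\nabla f_\rho(y_i)$. Let $\bar G$ be the mean of the $G_i$.

The point $v_i$ depends only on workers $1,\dots,i-1$, so the vectors $\hat g_i(v_i)-G_i$ are martingale differences. Given the first $m$ workers' data, $a'$ and $\bar G$ are fixed, and $\tilde g$ is an average of independent terms with $\mathbb E\tilde g=\bar G$. Therefore $Y=\|\tilde g-\bar g\|$ satisfies $\mathbb EY^2\le12/m$.

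**One round.** We have $(A+a)y_i=Ax+a(w+v_i)$. The gradient inequality at $y_i$, applied to $x$ and to $x^\star$, gives
$$(A+a)\varphi(y_i)-A\varphi(x)\le a\langle G_i,w+v_i-x^\star\rangle.$$
With $\vartheta=a'/a$, the update satisfies
$$A^+x^+=(1-\vartheta)Ax+\vartheta(A+a)\frac1m\sum_iy_i,$$
and the weights on the right sum to $A^+$. Apply Jensen's inequality and expand $\|w^+-x^\star\|^2$. This yields
$$V^+-V\le a'\langle\bar G-\tilde g,w-x^\star\rangle+\frac{a'}m\sum_i\langle G_i,v_i\rangle+\frac{a'^2}2\|\tilde g\|^2.\tag{8}$$
The first term has mean zero.

For the second term, apply (F4) with the point of the ball that minimizes $\langle\bar g,\cdot\rangle$. This gives $\frac1m\sum_i\langle G_i,v_i\rangle\le-r\|\bar g\|+Z$, where
$$Z=\frac r{2\sqrt m}\Big(1+\frac1m\sum_i\|\hat g_i(v_i)\|^2\Big)+\Big|\frac1m\sum_i\langle G_i-\hat g_i(v_i),v_i\rangle\Big|.$$
We have $\mathbb EZ\le(7/2+\sqrt6)\,r/\sqrt m\le6r/\sqrt m$.

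Let $s=a'\|\bar g\|\le r$. Since $\|\tilde g\|\le\|\bar g\|+Y$, the last two terms of (8) sum to at most
$$-rs+\tfrac12s^2+\bar aZ+r\bar aY+\tfrac12\bar a^2Y^2.$$
Call the round *clipped* if $a'<a$. The quantity $-rs+s^2/2$ is non-positive, and it equals $-r^2/2$ in a clipped round. The other three terms have expectation at most $9.5\,r\bar a/\sqrt m+6\bar a^2/m\le r^2/40$. Hence
$$\mathbb E[V^+-V]\le-\frac{r^2}2\Pr(\text{clipped})+\frac{r^2}{40}.\tag{9}$$

**Summing over rounds.** Let $J$ be the number of clipped rounds, and let $A_T$ be the final value of $A$. Initially $V\le3/2$. Also $\varphi\ge f-f^\star-b$ and $A_Tb\le(1+T\bar a)b\le2$. Summing (9) with $r^2=400/T$ gives
$$\mathbb E\Big[A_T\big(f(\hat x)-f^\star\big)+\frac{200J}T\Big]\le13.5.$$
By Markov's inequality, with probability at least $0.86$ we have both $A_T(f(\hat x)-f^\star)\le100$ and $J\le T/2$.

The hypotheses imply $\tau\ge8\Lambda/T$ and $8\Lambda/T\le1$. So an unclipped round either adds $\bar a$ to $A$, or multiplies $A$ by $1+\tau\ge e^{4\Lambda/T}$. Since $A_T\le1+T\bar a\le nT=e^\Lambda$, at most $T/4$ rounds are of the second kind. On the event above, it follows that $A_T\ge T\bar a/4$, and
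$$f(\hat x)-f^\star\le\frac{400}{T\bar a}=400\max\Big\{\frac{20}{\sqrt{mT}},\ b\Big\}.\qquad∎$$

### A.6 Proof of Theorem 3.3, minimax loss

**Lower bounds.** We first recall the statistical bound. Let $p=1/(10nT)$ and $\xi\sim\mathrm{Bernoulli}(p)$, and fix a unit vector $u$. Both sample losses $\xi p^{-1/2}\operatorname{Hub}(x\pm u)$ satisfy Assumptions 1 and 3. With probability at least $0.9$, all samples are zero, and the output then does not depend on the sign. Every point is at distance at least 1 from $u$ or from $-u$. For one of the signs, the error is therefore at least $\sqrt p/2$ with probability at least $0.45$. This shows $\mathcal E(\Xi)\ge c/\sqrt{nT}$.

For $\Xi>0$, apply Proposition 3.4 with $r=\Xi$ and $M=T$. Since $\sum_tm_t(\Xi)=T$, it gives $\mathcal E(\Xi)\ge c\min\{b(\Xi),T^{-1/2}\}$.

For $\Xi\le c\,\Xi_\star/\sqrt\Lambda$, Proposition 3.5 and $\widehat\Xi_t\le2\Xi$ give $\mathcal E(\Xi)\ge c\min\{LT^{-2},T^{-1/2}\}$.

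The three bounds combine to the stated ones, because $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for non-negative numbers.

**Upper bounds.** Draw all offsets $\rho z_i^{(t)}$ in advance, where $\rho=\Xi/\sqrt d$. Each squared pairwise distance has the law of $2\Xi^2\chi_d^2/d$. By Chernoff's bound, all pairwise distances lie in $[\Xi,2\Xi]$ except with probability $n^2Te^{-d/16}\le0.01$. In particular, an admissible configuration exists. On the exceptional event, we query one fixed admissible configuration throughout and output 0. Each of the following methods then operates at consensus distance $\Xi$.

1. One worker runs projected SGD with averaged output, and the others keep fixed admissible offsets from it. By (F4), the expected error is $O(T^{-1/2})$.
2. Run accelerated SGD on $f_\rho$ over the unit ball, averaging the $n$ gradients taken at the Gaussian offsets. This estimate is unbiased and has variance at most $2/n$. By (F5), the expected error in $f$ is $O(LT^{-2}+(nT)^{-1/2}+b(\Xi))$.
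3. If $\Xi\ge160\Lambda\Xi_\star$, run Algorithm 1. By Proposition 3.6, the error is $O((nT)^{-1/2}+b(\Xi))$ with probability at least $0.86$.

Markov's inequality gives the first two bounds with probability $0.9$. After subtracting the exceptional probability $0.01$, each method succeeds with probability more than $2/3$. The better of methods 1 and 2 proves the first case of the theorem, and the better of methods 1 and 3 proves the second. ∎
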